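# THE SMOOTHING DICHOTOMY AS AN EQUIVALENCE OF EXPERIMENTS IN RANDOM-DESIGN REGRESSION WITH LONG-MEMORY MOVING-AVERAGE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In random-design regression with long-memory errors, a kernel estimator behaves either as in white noise or as if one random variable had displaced the whole curve. We show that this dichotomy is a property of the data. Let the errors be a known scale function times an invertible long-memory moving average, with known quasi-monotone coefficients and a known smooth innovation density with four moments. Let the design density be known and bounded away from zero and infinity on $[0,1]^d$. Over Hölder classes of order $s>d$, the regression experiment is then asymptotically equivalent in Le Cam's sense to observing the regression function in Gaussian white noise, after a displacement by one independent normal multiple of the scale function. For normal innovations $s>d/2$ suffices. Both noise levels are explicit and smaller than those of the Nadaraya–Watson estimator. The white-noise variance is inversely proportional to the Fisher information of the innovations, while the variance of the displacement decreases only as a power of its logarithm. The equivalence fails when this information is infinite.

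**Key words and phrases:** Asymptotic equivalence, Fisher information, Le Cam distance, long-memory errors, moving averages, random-design nonparametric regression, smoothing dichotomy, Stein's method.

## 1. Introduction

Let $\mathbf X_1,\mathbf X_2,\ldots$ be independent random vectors in $\mathbb R^d$ with a common density $f$, and let $Z_i=\sum_{j=0}^\infty a_j\varepsilon_{i-j}$ be a moving average independent of them. The innovations are independent copies of a variable $\varepsilon$ with mean 0 and variance 1, and $a_j\sim L_0(j)j^{-\beta}$ for some $\beta\in(1/2,1)$ and a positive slowly varying $L_0$. The autocovariances then decay with exponent $\alpha=2\beta-1\in(0,1)$. Extending their 1999 work on Gaussian sequences, Csörgő and Mielniczuk (2000) studied the Nadaraya–Watson estimator of $g$ in the model

$$Y_i=g(\mathbf X_i)+G(Z_i,\mathbf X_i),\qquad i=1,\ldots,n.\tag{1.1}$$

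They found a white-noise limit for small bandwidths, a limit with completely dependent marginals for large ones, and a convolution of the two on the borderline.

Take $G(z,\mathbf x)=G_*(\mathbf x)z$, as we do throughout. The three limits are then those obtained by applying the kernel to the process

$$d\mathbb Y(\mathbf x)=\{g(\mathbf x)+\tau_nNG_*(\mathbf x)\}\,d\mathbf x+\frac{\sigma G_*(\mathbf x)}{\sqrt{nf(\mathbf x)}}\,dW(\mathbf x),\tag{1.2}$$

where $W$ is a Brownian sheet, $N$ is an independent standard normal variable, $\sigma^2=E(Z_1^2)$, and $\tau_n^2$ is the variance of $\overline Z_n=n^{-1}\sum_{i\le n}Z_i$. The law of the innovations leaves no trace. But a kernel estimator ignores the order of the observations. We therefore ask whether the *whole sample* is statistically equivalent to a process of the form (1.2), and if so, with which constants. Theorems 1 and 2 give an affirmative answer under the conditions of Section 2. The correct constants differ from those above, and they depend on the innovations in two very different ways.

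Further limit theorems for kernel estimators are in Mielniczuk and Wu (2004) and Kulik and Lorek (2011). Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) showed, for rates of convergence, that under a random design long memory harms only the estimation of a level. The best linear unbiased estimator of a level was found by Adenstedt (1974), and Takabatake, Yu and Zhang (2025) prove local asymptotic normality for Gaussian processes with unknown mean. Hallin, Taniguchi, Serroukh and Choy (1999) study local asymptotic normality in parametric regression with non-Gaussian fractional errors.

Asymptotic equivalence to white noise is known for independent normal errors (Brown and Low (1996), Brown, Cai, Low and Zhang (2002), Reiß (2008)) and for independent non-normal errors (Grama and Nussbaum (2002)). The closest result under long memory is that of Schmidt-Hieber (2014), for an equispaced design and Gaussian fractional noise, where the limit is driven by fractional Brownian motion. We know of no earlier equivalence theorem for long-memory errors that allows a random design or non-normal innovations.

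Our proof needs neither localization nor a strong approximation. It rests on a dimension-free bound for the Le Cam distance between a translation family and a normal shift. Section 2 gives the conditions and four lemmas, Section 3 the results, and Section 4 the proofs.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms. The letter $C$ denotes constants free of $n$ and $g$. The Le Cam distance $\Delta$ between two experiments is the infimum of those $\delta$ for which parameter-free Markov kernels, one in each direction, carry every law to within $\delta$ of its counterpart in total variation. If $\Delta\to0$, risks for uniformly bounded losses can be matched asymptotically, uniformly in the parameter.

Put $A(z)=\sum_{j\ge0}a_jz^j$, and assume without loss of generality that $L_0$ is locally bounded away from 0 and $\infty$. Our conditions are the following.

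$\mathbb C_1$: $\sum_{j\ge k}|a_{j+1}-a_j|=\mathcal O(L_0(k)k^{-\beta})$, and $1/A(z)=\sum_{j\ge0}q_jz^j$ for $|z|<1$, with $\|q\|_1=\sum|q_j|<\infty$;

$\mathbb C_2$: $f$ is supported on $[0,1]^d$, where $f$ and $G_*$ are bounded away from 0 and $\infty$;

$\mathbb C_3$: $E(\varepsilon^4)<\infty$, and $\varepsilon$ has a positive density $p$ whose score $\psi=-p'/p$ has bounded continuous first and second derivatives.

Condition $\mathbb C_1$ holds for causal invertible fractional ARIMA processes with memory parameter $1-\beta$. Condition $\mathbb C_3$ covers normal and logistic laws, Student laws with more than four degrees of freedom, and finite normal mixtures with a common variance. Under $\mathbb C_3$, the Fisher information $I=E(\psi^2(\varepsilon))=E(\psi'(\varepsilon))$ lies in $[1,\infty)$.

For $s,M>0$, let $\mathcal G(s,M)$ consist of the $g$ for which the partial derivatives of $g/G_*$ of order $\lceil s\rceil-1$ are Hölder continuous on $[0,1]^d$ with exponent $s-\lceil s\rceil+1$ and constant $M$. Let $\mathcal E_n$ be the experiment of observing $\{(Y_i,\mathbf X_i)\}_{i=1}^n$, and $\mathcal F_n(\sigma,\tau_n)$ that of observing (1.2) on $[0,1]^d$. In both, the only parameter is $g\in\mathcal G(s,M)$. With $\|q\|_2^2=\sum q_j^2$, the constants we need are

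$$\sigma^2=\frac1{I\|q\|_2^2},\qquad \tau_n^2=\Gamma(2\beta)\Gamma(2\beta-1)\left|\frac{\Gamma(1-\beta+\mathrm i\kappa)}{\Gamma(\beta+\mathrm i\kappa)}\right|^2\frac{L_0^2(n)}{n^\alpha},\tag{2.1}$$

where $\kappa\ge0$ is defined by $\sinh(\pi\kappa)=\sqrt{I-1}\,\sin(\pi\beta)$.

The first lemma is the main tool. It combines Pitman's (1939) conditioning on residuals with the Ornstein–Uhlenbeck form of Stein's method (see Götze (1991)). Its one-dimensional ancestor is Shimizu's (1975) bound on total variation by Fisher information.

**Lemma 1.** *Let $\xi$ be a random vector in $\mathbb R^n$ and $\Phi$ an $n\times k$ matrix. Let $\hat\vartheta:\mathbb R^n\to\mathbb R^k$ have a bounded continuous derivative and satisfy $\hat\vartheta(y+\Phi\vartheta)=\hat\vartheta(y)+\vartheta$ for all $y$ and $\vartheta$. Suppose that $S$ is an integrable random vector such that*

$$E(\Phi^\top\nabla F(\xi))=E(S\,F(\xi))\tag{2.2}$$

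*for all bounded $F$ with a bounded continuous gradient. Then the Le Cam distance between observing $\Phi\vartheta+\xi$ and observing $\mathcal N(\vartheta,\mathrm{Id})$, $\vartheta\in\mathbb R^k$, is at most $E|\hat\vartheta(\xi)-S|$.*

We apply it to whitened data. Put $a_j=q_j=0$ for $j<0$ and $T=(a_{i-j})_{1\le i,j\le n}$, so that $T^{-1}=(q_{i-j})$ and $\|T^{-1}\|\le\|q\|_1$. With $\boldsymbol\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)^\top$ and $\boldsymbol\varepsilon^-=(\varepsilon_j)_{j\le0}$,

$$\xi:=T^{-1}(Z_1,\ldots,Z_n)^\top=\boldsymbol\varepsilon+B\boldsymbol\varepsilon^-,$$

where $B$ has columns $B_j=T^{-1}(a_{1-j},\ldots,a_{n-j})^\top$, $j\le0$. Set

$$c=T^{-1}(1,\ldots,1)^\top,\quad \gamma=1-\beta,\quad \ell(x)=\Gamma(\gamma)x^\gamma L_0(x),\quad \rho_n=\sqrt n/\ell(n).$$

Then $V:=\rho_n^2\tau_n^2$ does not depend on $n$. For a vector $u=(u_i)$, let $u^\sharp(t)=\sqrt n\,u_{\lceil nt\rceil}$. This map is an isometry into $L^2$.

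**Lemma 2.** *Under $\mathbb C_1$, $(c/\rho_n)^\sharp$ converges in $L^2(0,1)$ to $c_\infty(t)=t^{-\gamma}/\Gamma(\beta)$. Moreover, $|B_j|^2\le C/(1+|j|)$, and both $\|B\|_{HS}^2$ and $\sum_{i=1}^n\sum_{k\ge i}q_k^2$ are $\mathcal O(\log n)$.*

The next lemma identifies $\tau_n$. Part (a) will provide an estimator of the level, and part (b) a matching score.

**Lemma 3.** *Suppose $\mathbb C_1$ holds, $1\le I<\infty$ and $\eta>0$.*

(a) *There are $w_n\in\mathbb R^n$ with $w_n^\top c=\rho_n$, $\max_i|w_{n,i}|=\mathcal O(n^{-1/2})$ and*
$$\limsup\,(I^{-1}|w_n|^2+|B^\top w_n|^2)\le(1+\eta)V.$$

(b) *There is an $h\in C_c^\infty(-\infty,0)$ such that $h_n=(n^{-1/2}h(j/n))_{j\le0}$ and $u_n=c/\rho_n-Bh_n$ satisfy*
$$\limsup\,(I|u_n|^2+|h_n|^2)\le(1+\eta)/V.$$

Finally, let $\phi=(\phi_1,\ldots,\phi_D)^\top$ be orthonormal in $L^2(f)$ and orthogonal to the constants, with $\sup|\phi|^2\le CD$. Let $\Xi$ be the $n\times D$ matrix with rows

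$$\Xi_i=\frac1{\sqrt n\,\|q\|_2}\sum_{j=1}^iq_{i-j}\,\phi(\mathbf X_j)^\top .$$

**Lemma 4.** *Under $\mathbb C_1$, for all nonrandom $x\in\mathbb R^n$ and $\vartheta\in\mathbb R^D$,*

$$\max_i|\Xi_i|^2\le\frac{CD}n,\qquad E|\Xi^\top x|^2\le\frac{CD}n|x|^2,\qquad E|(\Xi^\top\Xi-\mathrm{Id})\vartheta|^2\le\frac{CD}n|\vartheta|^2 .$$

## 3. Results

The main result says that the convolution of the two parts of the dichotomy describes all the information in the sample.

**Theorem 1.** *Suppose that $\mathbb C_1$, $\mathbb C_2$ and $\mathbb C_3$ hold and $s>d$. Then $\Delta(\mathcal E_n,\mathcal F_n(\sigma,\tau_n))\to0$, with $\sigma$ and $\tau_n$ as in (2.1).*

It is instructive to compare (2.1) with the constants of the Nadaraya–Watson estimator. In the white-noise part, its variance is too large by the factor

$$E(Z_1^2)/\sigma^2=I\sum a_j^2\sum q_j^2>I .$$

The gain $\sum a_j^2\sum q_j^2$ is familiar from prewhitening under short memory (Linton and Mammen (2008)). For $A(z)=(1-z)^{-\gamma}$ it equals $\tan(\pi\gamma)/(\pi\gamma)$. In the completely dependent part, the standard formula for $\mathrm{Var}(\overline Z_n)$ and the product formula for the gamma function give

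$$\frac{\mathrm{Var}(\overline Z_n)}{\tau_n^2}\to\frac{\Lambda_\beta(I)}{e_\beta},\qquad \Lambda_\beta(I)=\prod_{k=0}^\infty\frac{1+\kappa^2/(k+1-\beta)^2}{1+\kappa^2/(k+\beta)^2}\ge1.$$

Here $e_\beta=(3-2\beta)\Gamma(2-\beta)\Gamma(2\beta)/\Gamma(\beta)<1$ is Adenstedt's (1974) efficiency of the sample mean. By Stirling's formula,

$$\Lambda_\beta(I)\sim\frac{\Gamma^2(1-\beta)}{\Gamma^2(\beta)}\Big(\frac{\log I}{2\pi}\Big)^{2\alpha}\quad\text{as } I\to\infty.$$

Thus non-normality pays linearly on one side of the dichotomy and logarithmically on the other. For $A(z)=(1-z)^{-1/4}$ and $I=100$, the two factors are about 127 and 7. The logarithm is due to the unobserved past. If $\boldsymbol\varepsilon^-$ were known, the information about the level would be $I|c|^2$. In fact the past innovations can closely imitate a constant on $\{1,\ldots,n\}$, and they do so through linear statistics, which are nearly normal whatever $p$ is.

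For normal innovations we reach the smoothness threshold that Reiß (2008) obtained for independent errors.

**Theorem 2.** *Suppose that $\mathbb C_1$ and $\mathbb C_2$ hold, $\varepsilon$ is normal and $s>d/2$. Then the conclusion of Theorem 1 holds, with $I=1$ and $\kappa=0$.*

The two parts of the dichotomy now become statements about all procedures, randomized ones included.

**Corollary.** *Let $G_*=1$ and assume the conditions of Theorem 1 or of Theorem 2.*

(i) *If $\alpha<2s/(2s+d)$, then for every $\mathbf x\in[0,1]^d$ and every bounded, continuous, even loss $l$ that is nondecreasing on $[0,\infty)$,*
$$\inf_{\tilde g_n}\sup_{g\in\mathcal G(s,M)}E\,l\big(\{\tilde g_n(\mathbf x)-g(\mathbf x)\}/\tau_n\big)\to E\,l(N).$$

(ii) *For uniformly bounded losses that are unchanged when a constant is added to $g$, the minimax risk in $\mathcal E_n$ differs by $o(1)$ from that in the ordinary white-noise model $\mathcal F_n(\sigma,0)$.*

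The limit theorems for the kernel estimator do not require finite Fisher information. The equivalence does.

**Proposition.** *Suppose that $\mathbb C_1$ and $\mathbb C_2$ hold, and that $\varepsilon$ does not have an absolutely continuous density with finite Fisher information. Then $\liminf\Delta(\mathcal E_n,\mathcal F_n(\sigma,\tau_n))>0$ for all $s,M,\sigma>0$ and every sequence $\tau_n\ge0$.*

We do not know whether Theorem 1 extends to $d/2<s\le d$ for non-normal innovations. Nothing is claimed here for a nonlinear $G$ or for an unknown law of the errors.

## 4. Proofs

After division by $G_*$ we may assume that $G_*=1$. For Karamata's theorem, the uniform convergence theorem and Potter's bounds, see Bingham, Goldie and Teugels (1987, Chapter 1).

**Proof of Lemma 1.** The residual $\varrho(y)=y-\Phi\hat\vartheta(y)$ is invariant under $y\mapsto y+\Phi\vartheta$. Let $\mathbf N\sim\mathcal N(0,\mathrm{Id})$ be independent of $\xi$. For $\varphi\in C_c^\infty(\mathbb R^k\times\mathbb R^n)$ with $|\varphi|\le1$, put

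$$U(\vartheta,r)=-\int_0^\infty E\big\{\varphi(e^{-x}\vartheta+\sqrt{1-e^{-2x}}\,\mathbf N,r)-\varphi(\mathbf N,r)\big\}\,dx .$$

With derivatives taken in $\vartheta$, this function solves

$$\sum_j\partial_j^2U-\vartheta^\top\nabla U=\varphi(\vartheta,r)-E\varphi(\mathbf N,r).$$

Each $\partial_jU$ has a bounded continuous gradient in $(\vartheta,r)$. Gaussian integration by parts gives

$$|\nabla U|\le\sqrt{2/\pi}\int_0^\infty\frac{e^{-x}\,dx}{\sqrt{1-e^{-2x}}}=\sqrt{\pi/2}.$$

The derivative of $F_j(y)=\partial_jU(\hat\vartheta(y),\varrho(y))$ along the $j$th column of $\Phi$ is $\partial_j^2U(\hat\vartheta(y),\varrho(y))$. Applying the $j$th coordinate of (2.2) to $F_j$ and summing over $j$, we get

$$|E\varphi(\hat\vartheta(\xi),\varrho(\xi))-E\varphi(\mathbf N,\varrho(\xi))|=|E\{(S-\hat\vartheta(\xi))^\top\nabla U\}|\le\sqrt{\pi/2}\;E|S-\hat\vartheta(\xi)| .$$

So for $y=\Phi\vartheta+\xi$, the pair $(\hat\vartheta(y),\varrho(y))=(\vartheta+\hat\vartheta(\xi),\varrho(\xi))$ is within $E|S-\hat\vartheta(\xi)|$ of $(\vartheta+\mathbf N,\varrho(\xi))$ in total variation. Since $y=\Phi\hat\vartheta(y)+\varrho(y)$, the required kernels are $y\mapsto\hat\vartheta(y)$ and $z\mapsto\Phi z+\varrho(\xi^*)$, where $\xi^*$ is an independent copy of $\xi$. ∎

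**Proof of Lemma 2.** Put $\bar a_k=\sum_{j\ge k}|a_{j+1}-a_j|\ge|a_k|$. Summation by parts gives

$$\Big|\sum_{j\ge k}a_jz^j\Big|\le\frac{2\bar a_k}{|1-z|},\qquad |z|\le1,\ z\ne1.\tag{4.1}$$

Hence $A$ extends continuously to these $z$, and $|A(z)|\ge1/\|q\|_1$ there.

Let $|\lambda|=1$, $\Re\lambda\ge0$ and $x\to\infty$. In $A(e^{-\lambda/x})/\ell(x)$, the terms with $j>mx$ contribute $\mathcal O(m^{-\beta})$ by (4.1). The sum of the other terms converges to $\Gamma(\gamma)^{-1}\int_0^mt^{\gamma-1}e^{-\lambda t}dt$, uniformly in $\lambda$. Thus $A(e^{-\lambda/x})/\ell(x)\to\lambda^{-\gamma}$ uniformly on the half circle and, by regular variation, for each fixed $\lambda\neq0$ with $\Re\lambda\ge0$. Fix $\gamma_1\in(\gamma,1/2)$. Potter's bounds and the lower bound on $|A|$ now yield

$$\ell(x)/|A(e^{-\lambda/x})|\le C\max(1,|\lambda|)^{\gamma_1},\qquad x\ge1,\ \Re\lambda\ge0.\tag{4.2}$$

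We have $c_i=\sum_{k<i}q_k$, which defines $c_i$ for all $i\geq1$. The Laplace transform of $(c/\rho_n)^\sharp$ on $(0,\infty)$ is $\ell(n)/\{\lambda A(e^{-\lambda/n})\}$. On the line $\Re\lambda=1$ it converges to $\lambda^{-\beta}$, the transform of $c_\infty$, and by (4.2) it is dominated by the square-integrable function $C|\lambda|^{\gamma_1-1}$. Plancherel's theorem proves the first claim.

For $y\in\mathbb R^n$ and $y_0=0$, let $c^{[i]}$ be $c$ shifted down by $i-1$ places and truncated to length $n$. Then

$$T^{-1}y=\sum_{i=1}^n(y_i-y_{i-1})\,c^{[i]}.\tag{4.3}$$

Since $|c|\le C\rho_n$, this gives $|B_{-k}|\le C\rho_n\bar a_{k+1}$, and so $\sum_{k>n}|B_{-k}|^2=\mathcal O(1)$.

For any $k\ge0$, the entries of $B_{-k}$ are Taylor coefficients of $\sum_{j>k}a_jz^j/A(z)$. Put $x=k+1$ and $z=e^{-\mathrm i\omega/x}$ with $|\omega|\le\pi x$. For $|\omega|\le1$ this ratio is bounded, by (4.2) and $\sum_{j\le k}|a_j|\le C\ell(x)$. For $|\omega|>1$ it is at most $C|\omega|^{\gamma_1-1}$ in modulus, by (4.1) and (4.2). Parseval's identity gives $|B_{-k}|^2\le C/x$, whence $\|B\|_{HS}^2=\mathcal O(\log n)$.

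Finally, $a$ and $q$ are convolution inverses, so $B_{i,-k}=-\sum_{j=0}^kq_{i+j}a_{k-j}$. Convolving in $k$ with $q$ gives $\sum_{k\ge i}q_k^2\le\|q\|_1^2\sum_{k\geq0}B_{i,-k}^2$. Summation over $i$ proves the last claim. ∎

**Proof of Lemma 3.** We first solve a continuous problem by Wiener–Hopf factorization. For $v\in C_c^\infty(0,1)$ put

$$\mathcal Jv(x)=\frac1{\Gamma(\gamma)}\int_0^1v(t)(t-x)_+^{\gamma-1}dt .$$

Let $w$ and $\mathcal Mw$ be the restrictions of $\mathcal Jv$ to $(0,1)$ and $(-\infty,0)$. Such functions $w$ are dense in $L^2(0,1)$, because Abel's integral operator is injective, and $\langle w,c_\infty\rangle=\int v$.

The Mellin transform $\hat w(z)=\int_0^1 w(t)t^{z-1/2}dt$ maps $L^2(0,1)$ isometrically onto the Hardy space $H^2$ of the right half-plane, whose reproducing kernel is $1/(z+\bar z')$. A beta integral gives

$$\hat w(z)=\hat v(z+\gamma)\,\frac{\Gamma(\frac12+z)}{\Gamma(\frac12+\gamma+z)}.$$

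A second beta integral and the reflection formula give, for $\Re z=0$,

$$\int_0^\infty\mathcal Mw(-x)\,x^{z-1/2}dx=\hat v(z+\gamma)\frac{\Gamma(\frac12+z)\Gamma(\frac12-\gamma-z)}{\Gamma(\gamma)\Gamma(1-\gamma)}=\hat w(z)\,\frac{\sin\pi\gamma}{\cos\pi(\gamma+z)} .$$

Hence $\mathcal M$ extends to a bounded operator on $L^2(0,1)$. By the definition of $\kappa$,

$$1+\frac{I\sin^2\pi\gamma}{|\cos\pi(\gamma+\mathrm i\omega)|^2}=\frac{\cosh\pi(\omega+\kappa)\cosh\pi(\omega-\kappa)}{|\cos\pi(\gamma+\mathrm i\omega)|^2}=|\Upsilon(\mathrm i\omega)|^2,$$

where

$$\Upsilon(z)=\frac{\Gamma(\frac12+\gamma+z)\,\Gamma(\frac12-\gamma+z)}{\Gamma(\frac12+\mathrm i\kappa+z)\,\Gamma(\frac12-\mathrm i\kappa+z)} .$$

Both $\Upsilon$ and $1/\Upsilon$ are analytic and bounded in $\Re z\ge0$. Therefore

$$Q(w):=I^{-1}\|w\|^2+\|\mathcal Mw\|^2=I^{-1}\|\Upsilon\hat w\|_{H^2}^2,$$

and $\Upsilon\hat w$ ranges over all of $H^2$. The constraint $\langle w,c_\infty\rangle=1$ reads $\hat w(z_0)=\Gamma(\beta)$, with $z_0=\beta-\frac12$. The minimum of $Q$ under this constraint is thus

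$$\frac{2z_0\Upsilon^2(z_0)\Gamma^2(\beta)}I=\frac{\Gamma(2\beta)\Gamma(2\beta-1)\Gamma^2(\beta)}{I\,|\Gamma(\beta+\mathrm i\kappa)|^4}=V.$$

The last equality uses

$$I=\frac{|\sin\pi(\beta+\mathrm i\kappa)|^2}{\sin^2\pi\beta}=\frac{\Gamma^2(\beta)\Gamma^2(\gamma)}{|\Gamma(\beta+\mathrm i\kappa)\Gamma(\gamma+\mathrm i\kappa)|^2}.$$

The minimizer $w^*$ satisfies $I^{-1}w^*+\mathcal M^*\mathcal Mw^*=Vc_\infty$. For $h^*=\mathcal Mw^*/V$ we obtain

$$I\|c_\infty-\mathcal M^*h^*\|^2+\|h^*\|^2=Q(w^*)/V^2=1/V.\tag{4.4}$$

We now discretize. Given $v$, put $w_n=\rho_nn^{-1}T^\top(v(i/n))_{i=1}^n$, so that $w_n^\top c/\rho_n\to\int v$. The $j$th coordinate of $w_n$ for $j\ge1$, and of $B^\top w_n$ for $j\le0$, is

$$n^{-1/2}\ell(n)^{-1}\sum_{i=1}^na_{i-j}\,v(i/n).$$

By Karamata's theorem and the uniform convergence theorem, this equals $n^{-1/2}\{\mathcal Jv(j/n)+o(1)\}$ uniformly in $-mn\le j\le n$. The squares of the coordinates with $j<-mn$ have a sum whose upper limit is $\mathcal O(m^{-\alpha})$. Hence $w_n^\sharp\to w$ and $(B^\top w_n)^\sharp\to\mathcal Mw$ in $L^2$, and $\max_i|w_{n,i}|=\mathcal O(n^{-1/2})$. Choosing $w$ close to $w^*$ and rescaling $w_n$ proves (a).

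For (b), choose $h\in C_c^\infty(-\infty,0)$ close to $h^*$. Then $u_n=T^{-1}y/\rho_n$, where $y_i=1-\ell(n)^{-1}\sum_{j\le0}a_{i-j}h(j/n)$, and $\sum_i|y_i-y_{i-1}|=\mathcal O(1)$ by $\mathbb C_1$. By (4.3) and Lemma 2, $u_n^\sharp$ is within $o(1)$ of a linear combination of translates of $c_\infty$ whose coefficients have a bounded absolute sum. These translates form a compact subset of $L^2(0,1)$, so $\{u_n^\sharp\}$ is relatively compact. For every $v$,

$$w_n^\top u_n=w_n^\top c/\rho_n-(B^\top w_n)^\top h_n\to\langle w,c_\infty-\mathcal M^*h\rangle .$$

Hence $u_n^\sharp\to c_\infty-\mathcal M^*h$ in $L^2(0,1)$, and (b) follows from (4.4). ∎

**Proof of Lemma 4.** The first bound follows from $\|q\|_1<\infty$. The second holds because the vectors $\phi(\mathbf X_j)$ are independent and centered and $\|T^{-1}\|\le\|q\|_1$. For the third, put $\Theta=(T^{-1})^\top T^{-1}$ and $\varphi=\phi^\top\vartheta$, so that

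$$\Xi^\top\Xi\,\vartheta=\frac1{n\|q\|_2^2}\sum_{j,k}\Theta_{jk}\,\phi(\mathbf X_j)\varphi(\mathbf X_k).$$

By Lemma 2, $\mathrm{tr}\,\Theta=n\|q\|_2^2+\mathcal O(\log n)$. The mean is therefore $\{1+\mathcal O(n^{-1}\log n)\}\vartheta$. Terms belonging to different sets $\{j,k\}$ are uncorrelated, and each term has second moment at most $CD\Theta_{jk}^2|\vartheta|^2$. Since $\|\Theta\|_{HS}^2\le n\|q\|_1^4$, the bound follows. ∎

**Proof of Theorem 1.** Let $\psi$ act on vectors coordinatewise. If $x$ is an integrable random vector depending only on $\boldsymbol\varepsilon^-$ and the design, integration by parts in $\boldsymbol\varepsilon$ gives

$$E(x^\top\nabla F(\xi))=E(x^\top\psi(\boldsymbol\varepsilon)F(\xi))\tag{4.5}$$

for $F$ as in Lemma 1. In particular, a fixed shift $x$ changes the law of $\xi$ by at most $\sqrt I\,|x|$ in total variation.

*Reduction to finite dimension.* Split $[0,1]^d$ into $k^d$ equal cubes, where $k=\lceil n^b\rceil$ and $1/(2s)<b<1/(2d)$. Let $\mathcal S$ be the space of functions that are polynomials of degree less than $s$ on each cube. Let $1,\phi_1,\ldots,\phi_D$ be an orthonormal basis of $\mathcal S$ in $L^2(f)$. Then $D\asymp k^d$, and $\sup|\phi|^2\le CD$ by $\mathbb C_2$.

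By Taylor's theorem, $g$ is within $Ck^{-s}$ of its projection on $\mathcal S$ in $L^2(f)$. Replacing $g$ by this projection changes the laws in both experiments by at most $C\sqrt n\,k^{-s}\to0$. It therefore suffices to compare the experiments for arbitrary $g=\mu+\phi^\top\theta\in\mathcal S$. Put

$$\vartheta=(\mu/\tau_n,\ \sqrt n\,\theta/\sigma)\in\mathbb R^{D+1}.$$

In $\mathcal F_n$, the statistics $\int f\,d\mathbb Y$ and $\int\phi f\,d\mathbb Y$ are sufficient and independent, with laws $\mathcal N(\mu,\tau_n^2+\sigma^2/n)$ and $\mathcal N(\theta,\sigma^2\mathrm{Id}/n)$. Since $n\tau_n^2\to\infty$, this experiment is asymptotically equivalent to $\mathcal N(\vartheta,\mathrm{Id})$. In $\mathcal E_n$ we observe the design, whose law is known, and

$$y=T^{-1}(Y_1,\ldots,Y_n)^\top=\Phi\vartheta+\xi,\qquad \Phi=(\tau_nc,\ I^{-1/2}\Xi).$$

We shall apply Lemma 1 conditionally on the design. By Lemmas 2 and 4 and $D^2/n\to0$, there is a constant $C_0$ such that the event $\mathcal A_n$, on which all eigenvalues of $\Phi^\top\Phi$ lie in $[1/C_0,C_0]$, has probability tending to 1. The expectations below are restricted to $\mathcal A_n$.

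*The estimator.* Fix $\eta>0$ and take $w_n,h_n,u_n$ from Lemma 3. Define

$$\Omega=\big(w_n/(I\sqrt V),\ I^{-1/2}\Xi\big),\qquad \check\vartheta(y)=(\Phi^\top\Phi)^{-1}\Phi^\top y,\qquad P=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top,$$

$$\hat\vartheta(y)=\check\vartheta(y)+\Omega^\top\psi(y-Py).$$

This map satisfies the conditions of Lemma 1. We have $\|\Omega\|\le C$, and the rows of $\Omega$ satisfy $|\Omega_i|^2\le CD/n$. Also, as $|c_i|\le\|q\|_1$,

$$m_n:=\sum_iP_{ii}^2\le C\sum_i|\Phi_i|^4\le C(D^2/n+\tau_n^2).$$

Write $\xi-P\xi=\boldsymbol\varepsilon+\delta$, where

$$\delta=B\boldsymbol\varepsilon^--\Phi\check\vartheta(\xi)=\delta_1+\delta_2,\qquad \delta_1=(\mathrm{Id}-P)B\boldsymbol\varepsilon^-,\qquad \delta_2=-P\boldsymbol\varepsilon .$$

The variables $\zeta_i=\psi'(\varepsilon_i)-I$ are bounded and centered. Taylor's formula gives

$$\hat\vartheta(\xi)=\Omega^\top\psi(\boldsymbol\varepsilon)+I\Omega^\top B\boldsymbol\varepsilon^-+(\mathrm{Id}-I\Omega^\top\Phi)\check\vartheta(\xi)+\sum_i\Omega_i^\top\zeta_i\delta_i+\Omega^\top r,\tag{4.6}$$

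with $|r_i|\le C(\delta_{1,i}^2+\delta_{2,i}^2)$. We show that the last three terms tend to zero in $L^1$.

The top left entry of $\mathrm{Id}-I\Omega^\top\Phi$ vanishes, because $w_n^\top c=\rho_n$. So Lemma 4 gives $E\|\mathrm{Id}-I\Omega^\top\Phi\|_{HS}^2\le CD^2/n$. Given the design, $\check\vartheta(\xi)$ is centered, with covariance matrix of norm at most $C(1+\|B\|^2)\le C\log n$. The third term therefore has second moment $\mathcal O(D^2n^{-1}\log n)$.

The vector $\delta_1$ is independent of $\boldsymbol\varepsilon$, and $E|\delta_1|^2\le C\log n$. Hence $E|\sum_i\Omega_i^\top\zeta_i\delta_{1,i}|^2\le CDn^{-1}\log n$. Next, split $\sum_{i,j}\Omega_i^\top P_{ij}\zeta_i\varepsilon_j$ into its off-diagonal and diagonal parts. The first has second moment at most $C\sum_{i,j}|\Omega_i|^2P_{ij}^2\le CD^2/n$. The second has second moment at most $C\|\Omega\|^2m_n$. This disposes of the fourth term.

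Given the design, $E(\delta_{2,i}^4)\le CP_{ii}^2$, since $E(\varepsilon^4)<\infty$. Bounding the part of $r$ due to $\delta_1$ row by row, and the part due to $\delta_2$ through $\|\Omega\|$, we get

$$E|\Omega^\top r|\le C\sqrt{D/n}\,\log n+C\sqrt{D^2/n+\tau_n^2}\to0 .$$

Moreover, $E|\Xi^\top B\boldsymbol\varepsilon^-|^2\le CDn^{-1}\log n$ by Lemmas 2 and 4. Thus (4.6) shows that, up to an error tending to zero in $L^1$,

$$\hat\vartheta(\xi)=\big(S_1,\ I^{-1/2}\Xi^\top\psi(\boldsymbol\varepsilon)\big),\qquad S_1=V^{-1/2}\,w_n^\top\{I^{-1}\psi(\boldsymbol\varepsilon)+B\boldsymbol\varepsilon^-\}.\tag{4.7}$$

*The score.* Let $\chi(x)=p(x)^{-1}\int_x^\infty tp(t)\,dt$ be the Stein kernel of $p$. It is nonnegative, $E(\chi(\varepsilon))=1$, and $E(\varepsilon F(\varepsilon))=E(\chi(\varepsilon)F'(\varepsilon))$ for bounded $F$ with a bounded derivative. Put

$$\nu=\sum_{j\le0}h_{n,j}\{\chi(\varepsilon_j)-1\}B_j,\qquad S_0=\sqrt V\,\{h_n^\top\boldsymbol\varepsilon^-+(u_n-\nu)^\top\psi(\boldsymbol\varepsilon)\}.$$

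Integration by parts in the past innovations gives

$$E(h_n^\top\boldsymbol\varepsilon^-F(\xi))=E((Bh_n+\nu)^\top\nabla F(\xi)).$$

Since $\sqrt V(Bh_n+u_n)=\tau_nc$, this and (4.5) show that $S=(S_0,\ I^{-1/2}\Xi^\top\psi(\boldsymbol\varepsilon))$ satisfies (2.2), given the design.

The sum defining $\nu$ has $\mathcal O(n)$ nonzero terms. In each of them $|j|\asymp n$, so $|h_{n,j}||B_j|\le C/n$ by Lemma 2. Write $\chi(\varepsilon_j)-1$ as a bounded centered variable plus one of arbitrarily small $L^1$ norm. This shows that $E|\nu|\to0$, and hence $E|\nu^\top\psi(\boldsymbol\varepsilon)|\to0$.

Let $S_2$ be $S_0$ with $\nu$ deleted. Then $E(S_1S_2)=w_n^\top(u_n+Bh_n)=1$, and Lemma 3 gives

$$E(S_1-S_2)^2=V^{-1}(I^{-1}|w_n|^2+|B^\top w_n|^2)-2+V(I|u_n|^2+|h_n|^2)\le2\eta+o(1).$$

By (4.7), $\limsup E|\hat\vartheta(\xi)-S|\le\sqrt{2\eta}$. Apply Lemma 1 on $\mathcal A_n$ and integrate over the design, which the kernel from $\mathcal F_n$ to $\mathcal E_n$ simulates. We get $\limsup\Delta\le\sqrt{2\eta}$, and $\eta$ is arbitrary. ∎

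**Proof of Theorem 2.** We adapt the multiresolution orthogonalization of Reiß (2008). Let $\mathcal S_l$ be the space $\mathcal S$ with $k=2^l$. Its dimension is $D_l+1\asymp2^{ld}$. Choose $l_0$ and $l_1$ with $D_{l_0}\asymp n^{1/4}$ and $2^{l_1}\asymp n^b$, where $\max\{1/(2s),1/(2d)\}<b<1/d$.

The reduction in the preceding proof applies with $\mathcal S=\mathcal S_{l_1}$ and a basis adapted to $\mathcal S_{l_0}\subset\cdots\subset\mathcal S_{l_1}$. Split $\vartheta$ accordingly into blocks $\vartheta^{l_0},\ldots,\vartheta^{l_1}$, padded with zeros when necessary. For $g\in\mathcal G(s,M)$ and $l>l_0$, we have $|\vartheta^l|\le C\sqrt n\,2^{-ls}$.

Given the design, $\mathcal E_n$ is a normal shift with information matrix $\mathcal I=\Phi^\top H\Phi$, where $H=(\mathrm{Id}+BB^\top)^{-1}$. Let $\mathcal I_l$ be the leading block of $\mathcal I$ that belongs to $\mathcal S_l$. We have

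$$\frac1{|w_n|^2+|B^\top w_n|^2}\le\frac{c^\top Hc}{\rho_n^2}\le|u_n|^2+|h_n|^2 .$$

The left inequality is Cauchy–Schwarz, and the right one holds because $x^\top Hx=\min_h(|x-Bh|^2+|h|^2)$. By Lemma 3, the top left entry of $\mathcal I$ tends to 1.

Also $0\le\mathrm{Id}-H\le BB^\top$. So, by Lemma 4, the part of $\Xi^\top(\mathrm{Id}-H)\Xi$ belonging to $\mathcal S_l$ has expected trace at most $CD_ln^{-1}\log n$. Two further uses of Lemma 4 give $\|\mathcal I_{l_0}-\mathrm{Id}\|_{HS}\to0$ in probability, and

$$E|(\mathcal I_l-\mathrm{Id})\vartheta^l|\le C\sqrt{D_l/n}\,|\vartheta^l|\le C2^{-l(s-d/2)},\qquad l>l_0.\tag{4.8}$$

Next we claim that $\|\mathcal I-\mathrm{Id}\|\to0$ in probability. By the same bounds, it suffices to show that $E\|\Xi^\top\Xi-E(\Xi^\top\Xi)\|\to0$. Write $D=D_{l_1}$ and

$$\Xi^\top\Xi=\|q\|_2^{-2}\sum_{j,k\ge0}q_jq_k\,\frac1n\sum_{\max(j,k)<i\le n}\phi(\mathbf X_{i-j})\phi(\mathbf X_{i-k})^\top .$$

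Each inner sum splits into two sums of independent matrices. The matrix Bernstein inequality (Tropp (2015, Theorem 6.1.1)) states that independent centered $D\times D$ matrices $M_i$, with $\|M_i\|\le L$ and with $\|\sum E(M_iM_i^\top)\|$ and $\|\sum E(M_i^\top M_i)\|$ at most $\mathsf v$, satisfy

$$E\Big\|\sum M_i\Big\|\le\sqrt{2\mathsf v\log(2D)}+\tfrac13L\log(2D).$$

Here $L\le CD$ and $\mathsf v\le CnD$. Since $\|q\|_1<\infty$ and $Dn^{-1}\log n\to0$, the claim follows.

On the event $\|\mathcal I-\mathrm{Id}\|\le1/2$, write $\mathcal I=R^\top R$, with $R$ block upper triangular and with positive definite diagonal blocks. The conditional experiment is then equivalent to $\mathcal N(R\vartheta,\mathrm{Id})$. Let $l>l_0$, and partition $\mathcal I_l$ into $\mathcal I_{l-1}$, an off-diagonal block $J_1$ and a last diagonal block $J_2$. The nonzero part of the $l$th block column of $R$ consists of

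$$(R_{l-1}^\top)^{-1}J_1\quad\text{and}\quad(J_2-J_1^\top\mathcal I_{l-1}^{-1}J_1)^{1/2},$$

where $R_{l-1}$ is the leading block of $R$. Every positive definite $J$ satisfies $|(J^{1/2}-\mathrm{Id})x|\le|(J-\mathrm{Id})x|$. It follows that

$$|R\vartheta^l-\vartheta^l|\le C|(\mathcal I_l-\mathrm{Id})\vartheta^l| .$$

Let $R_*$ be block diagonal, with first block $\mathcal I_{l_0}^{1/2}$ and identity blocks elsewhere. Summing (4.8) over $l>l_0$ shows that $E|R\vartheta-R_*\vartheta|\to0$ on our event, uniformly in $g$, because $s>d/2$. So $\mathcal N(R\vartheta,\mathrm{Id})$ may be replaced by $\mathcal N(R_*\vartheta,\mathrm{Id})$. The latter is equivalent to $\mathcal N(\vartheta,R_*^{-2})$, which is within $C\|\mathcal I_{l_0}-\mathrm{Id}\|_{HS}$ of $\mathcal N(\vartheta,\mathrm{Id})$ in total variation. ∎

**Proof of the Corollary.** It suffices to argue in $\mathcal F_n$. For constant $g=\mu$, the experiment reduces to one observation from $\mathcal N(\mu,\tau_n^2+\sigma^2/n)$, with $\mu$ ranging over $\mathbb R$. This gives the lower bound in (i). The projection estimator on $\mathcal S$ with $k\asymp n^{1/(2s+d)}$ has error $\tau_nN+\mathcal O_P(n^{-s/(2s+d)})$ at $\mathbf x$, uniformly in $g$. This gives the upper bound.

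For (ii), expand $\mathbb Y$ in an orthonormal basis of $L^2(f)$ that begins with the constant 1. The first coordinate is independent of the others, and only its law involves $\int gf$ or $\tau_n$. Both the class and the loss are invariant under adding constants to $g$. The first coordinate can therefore be discarded without changing the minimax risk. ∎

**Proof of the Proposition.** By Huber (1981, Chapter 4, Theorem 4.2), the supremum of $\{E(\chi'(\varepsilon))\}^2/E(\chi^2(\varepsilon))$ over compactly supported $C^1$ functions $\chi$ is finite only if $\varepsilon$ has an absolutely continuous density with finite Fisher information. So for every $\eta>0$ there is a $\chi\in C_c^\infty(\mathbb R)$ with $E(\chi'(\varepsilon))=1$ and $\mathrm{Var}(\chi(\varepsilon))\le\eta$.

Take $D=1$ and an affine $\phi_1$. Consider $g=t\phi_1/(\sqrt n\,\|q\|_2)$ for $t\in\{0,1\}$. Both functions belong to $\mathcal G(s,M)$ for large $n$. Now $y=\boldsymbol\varepsilon+\delta$, where $\delta=t\Xi+B\boldsymbol\varepsilon^-$ is independent of $\boldsymbol\varepsilon$ and $E|\delta|^2=\mathcal O(\log n)$. By Lemma 4, $\max_i|\Xi_i|\le Cn^{-1/2}$ and $\Xi^\top\delta\to t$ in probability. Taylor's formula gives

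$$\sum_i\Xi_i\{\chi(y_i)-E\chi(\varepsilon)\}=\sum_i\Xi_i\{\chi(\varepsilon_i)-E\chi(\varepsilon)\}+t+o_P(1).$$

The sum on the right is centered, with variance at most $\eta+o(1)$. Since $\eta$ is arbitrary, the total variation distance between the two laws in $\mathcal E_n$ tends to 1. In $\mathcal F_n(\sigma,\tau_n)$ it is at most the distance between $\mathcal N(0,\sigma^2)$ and $\mathcal N(1/\|q\|_2,\sigma^2)$, which is less than 1. Markov kernels cannot increase total variation, so $\Delta$ stays bounded away from zero. ∎
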